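# A Short Proof of the Query Bound for Noisy Interactive Graph Search

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

In noisy interactive graph search, a hidden node of an $n$-node rooted tree must be found by reachability queries. Answers are wrong independently, with known node-dependent probabilities below $1/2$. Cong, Tang, Han, Huang, Chen and Chee (KDD 2022) proved that their greedy Bayesian algorithm asks at most $2\log_\alpha(1/\mathbb P(z))$ queries in expectation on a target $z$ of prior probability $\mathbb P(z)$, and at most $2\log_\alpha n$ when the target is drawn from the prior. Here $\alpha>1$ depends on the largest error rate, the maximum degree and the allowed failure probability. We give a short, self-contained proof for the same algorithm, under the same assumptions and with the same $\alpha$. One integral shows that a query raises the expected log-posterior of the target by at least half of a score that the algorithm maximizes. The proof also sharpens both bounds slightly, replacing $\ln\alpha$ by $\alpha-1$.

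**CCS CONCEPTS:** Theory of computation → Graph algorithms analysis.

**KEYWORDS:** Interactive Graph Search; Noisy Queries; Query Complexity

## 1 INTRODUCTION

An object can be placed in a large taxonomy by people who have never seen that taxonomy. To label a photograph of an oak, for example, a system may ask whether it shows a plant, then a tree, then an oak. Each question tests whether the unknown label lies below a chosen node. Tao et al. [10] formalized this task as interactive graph search (IGS).

Cong et al. [2] allowed the answers to be wrong, at a rate that depends on the question. Their algorithm maintains a posterior distribution on the nodes, chooses queries greedily, and stops when one node is sufficiently likely. Their main result [2, Theorem 3] bounds the expected number of queries by $2\log_\alpha(1/\mathbb P(z))$ for each target $z$, and hence by $2\log_\alpha n$ on average.

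Their proof, the only earlier one we know, first shows that each query multiplies the expected posterior of the target by at least $\alpha$. This requires an analysis of the most balanced subtree, whose root is compared with its children, its parent and its siblings. To bound the running time, they must then move a logarithm inside the expectation, against the direction of Jensen's inequality. They do so by proving $2\,\mathbb E\ln\lambda\ge\ln\mathbb E\lambda$ for the posterior multiplier $\lambda$, through a study of a two-variable function with variable exponents. A Wald-type summation finishes the argument.

We keep their measure of progress, the log-posterior of the target, but estimate it directly. Neither the expected posterior nor the reversed Jensen inequality is then needed. The proof has three steps.

- The expected gain in log-posterior is the integral of $u/(\kappa+u(1-u))$, where $\kappa$ depends only on the error rate. Freezing the denominator gives exactly half the score of the query (Section 3).
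- A deepest node whose subtree has mass at least $\varepsilon/(d+1)$ already has score at least $\alpha-1$. Here $d$ is the maximum degree and $\varepsilon$ the allowed failure probability. The most balanced subtree is never examined (Section 4.2).
- A one-line induction turns the gain per query into the query bound (Section 4.2).

The tools are classical and are credited in Section 5. Our contribution is the shorter route to the theorem.

## 2 PROBLEM DEFINITION

We use the model of [2]. Let $T=(V,E)$ be a rooted tree with $n\ge2$ nodes and maximum degree $d$. We need only that each node has at most $d$ children. Write $T_q$ for the set consisting of $q$ and its descendants.

A query at $q$ asks whether the hidden target $z$ lies in $T_q$. The answer is wrong with a known probability $e_q\in[0,1/2)$, independently each time a query is asked. Put $e^*=\max_q e_q$.

**Definition 1 (Noisy Interactive Graph Search [2]).** *The input consists of $T$, the error rates, a prior $\mathbb P$ on $V$ and a number $\varepsilon\in(0,1)$. The target is drawn from $\mathbb P$. The task is to name it with probability at least $1-\varepsilon$, using as few queries as possible in expectation.*

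## 3 TARGET NODE INFERENCE

This section measures what one arbitrary query reveals about the target.

### 3.1 Computing Posterior Probability

Let $Q$ be the sequence of queries and answers so far, and let $\pi=\mathbb P(\cdot\mid Q)$. If a query at $q$ receives the answer $a$, Bayes' rule gives the new posterior

$$
\pi'(v)=\frac{\mathbb P((q,a)\mid v)\,\pi(v)}{\sum_{x\in V}\mathbb P((q,a)\mid x)\,\pi(x)},\tag{1}
$$

where $\mathbb P((q,a)\mid v)$ is $1-e_q$ if $a$ is correct for the target $v$, and $e_q$ otherwise.

Fix the target $z$, with $\pi(z)>0$, and write $e=e_q$. The query divides $V$ into $T_q$ and $V\setminus T_q$. Let $w<1$ be the $\pi$-mass of the part that does *not* contain $z$. The denominator in (1) equals

$$
t_w:=e(1-w)+(1-e)w=e+(1-2e)w
$$

when the answer is wrong, and $1-t_w$ when it is correct. Thus

$$
\frac{\pi'(z)}{\pi(z)}=
\begin{cases}
(1-e)/(1-t_w)&\text{with probability }1-e,\\
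e/t_w&\text{with probability }e.
\end{cases}\tag{2}
$$

In particular, $\pi'(z)>0$ almost surely. Expanding the product gives the one identity we need:

$$
t_w(1-t_w)=(1-2e)^2\bigl(\kappa_e+w(1-w)\bigr),
\qquad\text{where }\kappa_e:=\frac{e(1-e)}{(1-2e)^2}.\tag{3}
$$

### 3.2 Growth of the Log-Posterior

Define

$$
s(e,w):=\frac{w^2}{\kappa_e+w(1-w)},\qquad m_q:=\min\{\pi(T_q),\,1-\pi(T_q)\},
$$

with $s(e,0)=0$. We call $s(e_q,m_q)$ the *score* of $q$.

**Lemma 1.** *If the target is $z$ and $\pi(z)>0$, then every query $q$ satisfies*

$$
\mathbb E\left[\ln\frac{\pi'(z)}{\pi(z)}\right]\ge\frac12\,s(e_q,m_q),
$$

*where the expectation is over the answer.*

**Proof.** Write $m=m_q$. By (2), the left side is $D(w)$, where

$$
D(u):=(1-e)\ln\frac{1-e}{1-t_u}+e\ln\frac{e}{t_u}
$$

and the second term is omitted if $e=0$. We have $D(0)=0$. For $0<u<1$, the equality $t_u-e=(1-2e)u$ and (3) give

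$$
D'(u)=(1-2e)\,\frac{t_u-e}{t_u(1-t_u)}=\frac{u}{\kappa_e+u(1-u)}\ge0.
$$

This settles the case $m=0$. Otherwise, $w\ge m$, and $u(1-u)\le m(1-m)$ for $0\le u\le m$ because $m\le1/2$. Hence

$$
D(w)\ge D(m)\ge\int_0^m\frac{u\,du}{\kappa_e+m(1-m)}=\frac12\,s(e,m).\qquad\square
$$

## 4 QUERY SELECTION

We first check that the algorithm of [2] maximizes the score, and then bound its cost.

### 4.1 Greedy Strategy

Both the selection rule and the constant $\alpha$ of [2] are built from the expression

$$
R(e,r):=1+\frac{(1-2e)^2}{(1-e+er)\,(e+(1-e)r)}.
$$

After the inner fractions are cleared, equations (13), (14) and (18) of [2] read

$$
f(q\mid Q)=R\Bigl(e_q,\tfrac{\pi(T_q)}{1-\pi(T_q)}\Bigr),\qquad
g(q\mid Q)=R\Bigl(e_q,\tfrac{1-\pi(T_q)}{\pi(T_q)}\Bigr),\qquad
\alpha=R\Bigl(e^*,\tfrac{d+1}{\varepsilon}-1\Bigr).
$$

The algorithm queries a node maximizing $\min\{f,g\}$. When $\pi(T_q)\in\{0,1\}$, this minimum takes its limiting value $1$.

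For $r=(1-w)/w$, the two factors in the denominator of $R$ are $t_w/w$ and $(1-t_w)/w$. So $R(e,r)=1+s(e,w)$ by (3). Since $s(e,w)$ and $s(e,1-w)$ have the same denominator,

$$
\min\{f(q\mid Q),g(q\mid Q)\}=1+s(e_q,m_q),\qquad
\alpha=1+s(e^*,\delta),\quad\text{where }\delta:=\frac{\varepsilon}{d+1}.\tag{4}
$$

In particular, $\alpha>1$, and the algorithm can be written as follows. Ties may be broken by any fixed rule.

> **Algorithm 1** (Cong et al. [2])
>
> 1. Set $\pi\leftarrow\mathbb P$.
> 2. While $\max_v\pi(v)<1-\varepsilon$, query a node of largest score and update $\pi$ by (1).
> 3. Return a node maximizing $\pi$.

### 4.2 Theoretical Guarantees

**Lemma 2.** *Every query asked by Algorithm 1 has score at least $\alpha-1$.*

**Proof.** Let $v$ be a deepest node with $\pi(T_v)\ge\delta$. Such a node exists because the whole tree has mass $1$. The subtree of each child of $v$ has mass below $\delta$, and $\pi(v)<1-\varepsilon$ because the algorithm has not stopped. Therefore

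$$
\delta\le\pi(T_v)\le1-\varepsilon+d\delta=1-\delta,
$$

that is, $m_v\ge\delta$. Since $1/s(e,w)=\kappa_e/w^2+1/w-1$ and $\kappa_e$ increases on $[0,1/2)$, the function $s$ increases in $w$ and decreases in $e$. By (4), the largest score is at least $s(e_v,m_v)\ge s(e^*,\delta)=\alpha-1$. $\square$

We can now prove [2, Theorem 3], together with its slight sharpening.

**Theorem 1.** *In the model of Section 2, let $\tau$ be the number of queries asked by Algorithm 1. For every target $z$ with $\mathbb P(z)>0$,*

$$
\mathbb E[\tau\mid z]\le\frac{2}{\alpha-1}\ln\frac1{\mathbb P(z)}\le2\log_\alpha\frac1{\mathbb P(z)}.\tag{5}
$$

*If the target is drawn from $\mathbb P$, then*

$$
\mathbb E[\tau]\le\frac{2\ln n}{\alpha-1}\le2\log_\alpha n,\tag{6}
$$

*and the returned node is correct with probability at least $1-\varepsilon$.*

**Proof.** Fix $z$ and put $c=(\alpha-1)/2$. For a history $Q$ that can occur with target $z$, let $N_k(Q)$ be the expected number of further queries, counting at most $k$ of them. We show by induction on $k$ that

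$$
c\,N_k(Q)\le\ln\frac1{\pi(z)},\qquad\text{where }\pi=\mathbb P(\cdot\mid Q).
$$

If $k=0$ or the algorithm stops at $Q$, the left side is $0$ and the claim holds. Otherwise, let $Q'$ be the history after the next query. The induction hypothesis, followed by Lemmas 1 and 2, gives

$$
c\,N_k(Q)=c+\mathbb E\bigl[c\,N_{k-1}(Q')\bigr]\le c+\mathbb E\left[\ln\frac1{\pi'(z)}\right]\le\ln\frac1{\pi(z)}.
$$

Take $Q$ empty and let $k\to\infty$. Monotone convergence gives the first inequality in (5), and $\ln\alpha\le\alpha-1$ gives the second.

Averaging over the support of $\mathbb P$ gives (6), since $\sum_z\mathbb P(z)\ln(1/\mathbb P(z))\le\ln n$ by concavity of the logarithm. In particular, the algorithm stops almost surely. Given its final history, the returned node is the target with probability $\max_v\pi(v)\ge1-\varepsilon$. $\square$

## 5 RELATED WORK

**Interactive Graph Search.** IGS is due to Tao et al. [10]. The closest work to ours is that of Cong et al. [2]. The model, the algorithm, the constant $\alpha$ and the bounds in terms of $\log_\alpha$ are theirs, as is the plan of combining a balanced subtree with the growth of the log-posterior. Our Lemma 1 replaces their Theorem 1 and Lemma 2, and our Lemma 2 replaces their Lemma 1 and Theorem 2. None of those four results is used here. Linghu et al. [6] later treated noisy IGS with worker expertise and question difficulty learned online. Their algorithm uses a different selection rule, based on reducing uncertainty.

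**Noisy Bayesian Search.** Posterior updates were used for noisy bisection by Burnashev and Zigangirov [1]. Naghshvar et al. [7] bound the expected cost of a policy that maximizes the extrinsic Jensen–Shannon divergence. Dereniowski et al. [3] give simple analyses and nearly optimal bounds for comparison queries and for directional queries in graphs, with a common error rate. These results concern other algorithms or other kinds of query.

**Divergences, Separators and Drift.** The quantities $D(w)$ and $s(e,w)$ are the relative entropy and the $\chi^2$-divergence of $\mathrm{Bernoulli}(e)$ with respect to $\mathrm{Bernoulli}(t_w)$. The relation $D'(u)=s(e,u)/u$ in Lemma 1 is a binary case of a known identity; see Nishiyama and Sason [8, Theorem 1], who also describe its history. The estimate $D(m)\ge s(e,m)/2$ for $m\le1/2$ is the inequality behind a binomial tail bound of Okamoto [9]. Choosing a deepest heavy node is the standard argument for tree separators, as in the $1/3$–$2/3$ lemma of Lewis, Stearns and Hartmanis [5]. The induction in Theorem 1 is a finite-horizon form of the additive drift argument (see, e.g., [4]). Everything needed from these sources is proved above.

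## 6 CONCLUSION

The greedy rule of Cong et al. maximizes a score, and half of that score is a lower bound on the expected gain in the log-posterior of the target. Until the search stops, some node has score at least $\alpha-1$. These two facts give their query bound for trees with known, independent error rates below $1/2$, with $\alpha-1$ in place of $\ln\alpha$.
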